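# The Minimum-Weight Ideal Problem for Signed Posets with Forbidden Labels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ando, Fujishige and Nemoto showed that one minimum cut yields a minimum-weight ideal of a signed poset, for weight functions $w^+\ge w^-$. We keep their assumption on the weights and add a side constraint: the vertices carry labels from an abelian group $\Gamma$, and the total label of the ideal must avoid a set $F\subseteq\Gamma$ given by a membership test. For $n$ vertices we show that $n^{O(q)}$ minimum cuts suffice if $F$, which may be infinite, contains no Hilbert cube of dimension $q$, and that $n^{O(k)}$ suffice if $|F|=k$. Neither bound depends on $\Gamma$, and under the exponential time hypothesis both exponents are best possible up to a constant factor. If $\Gamma$ is finite of exponent $e$, then $n^{O(e\log^6|\Gamma|)}$ minimum cuts suffice for every $F$. The reductions extend to bisubmodular objectives, with bisubmodular function minimization in place of minimum cuts.

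**Key words**: Signed posets, Ideals, Minimum cuts, Group constraints, Hilbert cubes, Bisubmodular functions

**AMS subject classifications**: 90C27; 06A07, 11B30, 68Q25

## 1. Introduction

Signed posets, due to Reiner [12], extend partial orders by letting each element occur with either sign. A *bidirected graph* $(V,A;\partial)$ assigns to each arc $a\in A$ a nonzero vector $\partial a=\sigma u+\tau v\in\mathbf R^V$, where $u,v\in V$ and $\sigma,\tau\in\{+1,-1\}$. The arc is a *selfloop* if $u=v$. The graph is a *signed poset* if

(i) no two arcs have opposite boundaries,

(ii) whenever two arcs meet a vertex with opposite signs, the sum of their boundaries is the boundary of an arc,

(iii) half the sum of the boundaries of two selfloops at distinct vertices is the boundary of an arc.

We identify a *signed set*, that is, a pair $(X,Y)$ of disjoint subsets of $V$, with the vector $x\in\{0,\pm1\}^V$ equal to $1$ on $X$ and to $-1$ on $Y$. Its *support* is $X\cup Y$. We write $x\preceq y$ if $x(v)\in\{0,y(v)\}$ for all $v$. A signed set $x$ is an *ideal* of $\mathcal P=(V,A;\partial)$ if

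$$\langle\partial a,x\rangle\le0\qquad(a\in A).\tag{1.1}$$

Let $\mathcal I(\mathcal P)$ be the set of ideals, and put $n=|V|$.

Ando, Fujishige and Nemoto [2] reduced the minimization of $w^+(X)-w^-(Y)$ over $\mathcal I(\mathcal P)$, where $w^+\ge w^-$, to a minimum-cut problem. We extend their reduction to the case where each ideal has an additive label in an abelian group $\Gamma$ and the labels in a set $F$ are forbidden. A *Hilbert cube of dimension* $q\ge1$ is a set

$$y+\{0,a_1\}+\cdots+\{0,a_q\}\subseteq\Gamma,\tag{1.2}$$

where the $a_j$ are nonzero but need not be distinct. We prove that the number of minimum cuts needed is

(a) $n^{O(q)}$ if $F$ contains no Hilbert cube of dimension $q$,

(b) $n^{O(k)}$ if $|F|=k$,

(c) $n^{O(e\log^6|\Gamma|)}$ if $\Gamma$ is finite of exponent $e$.

The implied constants are absolute. In (a) the set $F$ need be neither finite nor periodic. For example, the powers of two contain no cube of dimension two. Hence we can find in polynomial time a minimum-weight ideal on which a second, integer-valued weight is not a power of two. In (b) the group may be $\mathbf Z^t$ or an arbitrarily large finite group. For one congruence modulo any $m$, (b) gives an exponent linear in $m$. For $t$ such congruences, (c) gives an exponent polynomial in $m$ and $t$, although the group has order $m^t$.

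The closest earlier results concern submodular set functions, and hence ordinary posets. One forbidden label is covered by the triple families of Grötschel, Lovász and Schrijver [6] and by the parity families of Goemans and Ramakrishnan [5]. Nägele, Sudakov and Zenklusen [10] handle $t$ congruences modulo a prime power $m$ in time $n^{2tm+O(1)}$. In that case their bound is better than ours. Their method meets a barrier at other moduli, which is discussed in [10] and [3]. Nägele, Nöbel, Santiago and Zenklusen [9] solve the feasibility problem on ordinary posets for every fixed finite abelian group. They also study the number of forbidden labels as a parameter of feasibility problems. Mizutani [8] treats forbidden families of another kind, such as unions of $k$ ring families.

Our algorithm is the enumeration procedure of [5] and [10], applied to the network of [2]. The contribution lies in the bounds on the number of coordinates that have to be enumerated.

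Section 2 gives the reduction, states the main theorem and proves a lower bound matching (a) and (b). Section 3 shows that the sets on which a submodular function is negative have a small transversal when all their labels are forbidden. Section 4 carries this over to bisubmodular functions and completes the proof of the main theorem.

## 2. The Minimum-Weight Ideal Problem with Forbidden Labels

Let $\mathcal P=(V,A;\partial)$ be a signed poset, and let $w^+,w^-:V\to\mathbf R$ satisfy $w^+\ge w^-$. Let $\Gamma$ be an abelian group, $\gamma^+,\gamma^-:V\to\Gamma$ and $F\subseteq\Gamma$. Weights and labels are extended to sets by summation. Our problem, in the variable $x=(X,Y)$, is

$$\begin{aligned}(P)\qquad&\text{Minimize}&&w(x)=w^+(X)-w^-(Y)\\&\text{subject to}&&x\in\mathcal I(\mathcal P),\quad\gamma(x)=\gamma^+(X)+\gamma^-(Y)\notin F.\end{aligned}\tag{2.1}$$

We assume that we can add in $\Gamma$ and test membership in $F$.

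The following is a slight variant of the construction in [2]. Form a directed graph on $\hat V=V\times\{+1,-1\}$ by introducing, for each $a\in A$ with $\partial a=\sigma u+\tau v$, the arcs

$$(u,\sigma)\to(v,-\tau),\qquad(v,\tau)\to(u,-\sigma).\tag{2.2}$$

Put $\hat w(v,+1)=w^+(v)$ and $\hat w(v,-1)=-w^-(v)$. A set $J\subseteq\hat V$ is *closed* if no arc leaves it.

**Lemma 2.1**: *Let $T\subseteq V$ and $\xi\in\{0,\pm1\}^T$. One minimum-cut computation either shows that no ideal agrees with $\xi$ on $T$, or finds the $\preceq$-least minimizer of $w$ among the ideals that do.*

(Proof) For an ideal $x$, the set $J(x)=\{(v,x(v))\mid x(v)\ne0\}$ is closed by (1.1) and has weight $w(x)$. Conversely, let $J$ be closed, with characteristic function $\chi$, and put $x_J(v)=\chi(v,+1)-\chi(v,-1)$. If $\partial a=\sigma u+\tau v$, then

$$\langle\partial a,x_J\rangle=\bigl(\chi(u,\sigma)-\chi(v,-\tau)\bigr)+\bigl(\chi(v,\tau)-\chi(u,-\sigma)\bigr)\le0,$$

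so $x_J$ is an ideal. The set $J(x_J)$ arises from $J$ by deleting pairs $\{(v,+1),(v,-1)\}$. Since $w^+\ge w^-$, we have $w(x_J)\le\hat w(J)$.

Consider the closed sets whose intersection with $T\times\{+1,-1\}$ is $J(\xi)$. Picard's network [11], with arcs of infinite capacity for the prescribed vertices, decides whether such a set exists. If so, the minimum cut with the smallest source side gives the least such set $J^*$ of minimum weight. The set $J(x_{J^*})\subseteq J^*$ satisfies the same conditions and is no heavier, so it equals $J^*$. Thus $x_{J^*}$ is the required ideal. □

Given an integer $d$, the algorithm applies Lemma 2.1 to every pair $(T,\xi)$ with $|T|\le2d$. It discards the resulting ideals with label in $F$ and returns a lightest remaining one. If none remains, it reports that $(P)$ is infeasible.

**Theorem 2.2**: *Suppose that $w^+\ge w^-$ and that one of the following holds.*

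(a) *$F$ contains no Hilbert cube of dimension $q$, and $d=47q$.*

(b) *$|F|=k<\infty$, and $d=1128k$.*

(c) *$\Gamma$ is finite of exponent $e$, and $d=235\,e\,\ell^6$, where $\ell=\lceil\log_2|\Gamma|\rceil$.*

*Then the algorithm solves $(P)$. It computes at most $(3n+1)^{2d}$ minimum cuts, each in a network with $2n+2$ vertices and $O(n+|A|)$ arcs.*

The proof is completed in Section 4. We have not tried to optimize the constants. For $F=\emptyset$, case (b) is the single minimum cut of [2].

The exponents in (a) and (b) have the right order of growth. We use the theorem of Chen, Huang, Kanj and Xia [4]: under the exponential time hypothesis, there is no function $g$ such that the existence of a $k$-clique in an $n$-vertex graph can be decided in time $g(k)n^{o(k)}$.

**Theorem 2.3**: *Under the exponential time hypothesis, Problem $(P)$ cannot be solved in time $g(k)n^{o(k)}$ for any function $g$, even if $w^+=w^-$, $F=\{0,\dots,k-1\}$ and $\Gamma=\mathbf Z$. The same holds with $\Gamma=\mathbf Z/(k+1)\mathbf Z$.*

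(Proof) Take a graph with at least $k$ nodes and with $b$ edges, and let $V$ consist of its nodes and edges. Introduce an arc with boundary $z-v$ whenever $v$ is an end of the edge $z$. Also introduce an arc with boundary $-u-v$ for all $u,v\in V$, including $u=v$. This is a signed poset. Its ideals are the pairs $(X,\emptyset)$ such that $X$ contains both ends of each edge in $X$.

Give each node weight $b+1$ and label $1$, and each edge weight $-1$ and label $0$. An optimal ideal then consists of exactly $k$ nodes and all the edges between them. Its weight is $k(b+1)-\binom k2$ if and only if the graph has a $k$-clique. □

A cube of dimension $k$ in $\mathbf Z$ has at least $k+1$ elements. Hence the instances with $\Gamma=\mathbf Z$ fall under (a), with $q=k$, as well as under (b).

## 3. Transversals of Negative Sets

A *system* for $(\Gamma,F)$ consists of a finite set $E$, a submodular function $f:2^E\to\mathbf R$ with $f(\emptyset)=0$, labels $\gamma:E\to\Gamma$, and an element $r\in\Gamma\setminus F$ such that

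$$f(S)<0\ \Longrightarrow\ r+\gamma(S)\in F\qquad(S\subseteq E).\tag{3.1}$$

A set $S$ is *negative* if $f(S)<0$, and a *transversal* is a set meeting every negative set. Let $d(\Gamma,F)$ be the supremum, over all systems, of the minimum size of a transversal. Empty suprema are zero. Note that $d(\Gamma,\emptyset)=0$.

We bound $d(\Gamma,F)$ by passing to quotient groups. For a subgroup $L$, let $F_L\subseteq\Gamma/L$ be the set of cosets of $L$ contained in $F$. The *length* $\lambda(H)$ of a finite subgroup $H$ is the number of prime factors of $|H|$, counted with multiplicity. An infinite subgroup has length $\infty$. We call $H$ *$(L,i)$-large* if $L\subseteq H$ or $\lambda(H)\ge i$.

A nonempty sequence $(i_1,\dots,i_q)$ of positive integers *controls* $F$ if

$$y+\Delta_1+\cdots+\Delta_q\subseteq F\ \Longrightarrow\ y+L\subseteq F\tag{3.2}$$

whenever $y\in\Gamma$, $L\ne0$ is a subgroup, and each $\Delta_j$ is a finite set that contains $0$ and generates an $(L,i_j)$-large subgroup. Up to and including Theorem 3.4 we fix such a sequence and put

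$$s=\sum_{j=1}^q i_j^2,\qquad N=3s+1,\qquad[N]=\{1,\dots,N\}.\tag{3.3}$$

The plan is to delete a few elements so that every remaining set can be enlarged cheaply in $q$ independent ways, with label changes forming sets $\Delta_1,\dots,\Delta_q$ as in (3.2). A sufficiently negative set stays negative under these enlargements, so a whole coset of labels is forbidden.

**Lemma 3.1**:

(i) *For any nonzero $a_1,\dots,a_N\in\Gamma$ there are a subgroup $L\ne0$ and pairwise disjoint nonempty sets $I_{j,c}\subseteq[N]$ $(1\le j\le q,\ c=1,2,3)$ such that $|I_{j,c}|\le i_j$ and $\{a_t\mid t\in I_{j,c}\}$ generates an $(L,i_j)$-large subgroup of $L$.*

(ii) *For any $y\in\Gamma\setminus F$ and $a_1,\dots,a_N\in\Gamma$ there is a nonempty $Q\subseteq[N]$ with $y+\sum_{t\in Q}a_t\notin F$.*

(Proof) (i) For integers $\nu\ge0$ put

$$u_\nu=3\sum_{j:\,i_j>\nu}i_j,\qquad\psi_\nu=u_\nu+u_{\nu+1}+\cdots,$$

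and let $\psi_\infty=0$. Then $\psi_0=3s$. Choose a subgroup $L$ minimizing $|\{t\mid a_t\notin L\}|-\psi_{\lambda(L)}$. This quantity is $1$ for the zero subgroup and at most $0$ for $\Gamma$, so $L\ne0$. For a proper subgroup $L'$ of $L$ of finite length $\nu$, minimality gives

$$|\{t\mid a_t\in L\setminus L'\}|\ge\psi_\nu-\psi_{\lambda(L)}\ge u_\nu.\tag{3.4}$$

Build the sets $I_{j,c}$ one at a time, in nonincreasing order of $i_j$. As long as the subgroup $L'$ generated by the current set is not $(L,i_j)$-large, add an unused index $t$ with $a_t\in L\setminus L'$.

To see that such an index exists, let $\nu=\lambda(L')<i_j$. Every addition increases the length, so the current set has at most $\nu$ indices. Each completed set $I_{j',c'}$ has at most $i_{j'}$ indices, and $i_{j'}>\nu$. Thus fewer than $u_\nu$ indices are in use, and (3.4) applies.

(ii) Suppose that all these sums lie in $F$. Then every $a_t$ is nonzero, and we may apply (i). Put $\Delta_j=\{0\}\cup\{a_t\mid t\in I_{j,1}\}$ and take $t_0\in I_{1,2}$. We have $y+a_{t_0}+\Delta_1+\cdots+\Delta_q\subseteq F$, so $y+a_{t_0}+L\subseteq F$ by (3.2). Since $a_{t_0}\in L$, this contradicts $y\notin F$. □

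Call a family $(U_v)_{v\in M}$ of subsets of a finite set $M$ *transitive* if $v\in U_v$ and if $u\in U_v$ implies $U_u\subseteq U_v$. Elements with the same set $U_v$ form a *class*, and the classes are partially ordered by inclusion of these sets. A *lower set* is a union of sets $U_v$. Induction from the minimal classes upward shows that, for any map $\beta$ from $M$ to an abelian group,

$$\beta(U_v)=0\ \text{ for all }v\in M\ \Longrightarrow\ \beta(Z)=0\ \text{ for every class }Z.\tag{3.5}$$

Now fix a system. For $W\subseteq E$ define

$$h(W)=-\min_{S\subseteq W}f(S),\qquad\delta(W)=\max_{v\in W}\bigl(h(W)-h(W\setminus\{v\})\bigr),\tag{3.6}$$

the latter for $W\ne\emptyset$. Let $\tau(W)$ be the least number of elements meeting all negative subsets of $W$. The choice of $J$ in the next proof adapts an argument from [9, Section 3].

**Lemma 3.2**: *If $\tau(W)\ge N$, then $\delta(W)>0$ and there are pairwise disjoint sets $C,P_1,\dots,P_N\subseteq W$ such that $r+\gamma(C)\notin F$, every $\gamma(P_t)$ is nonzero, and*

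$$f\Bigl(C\cup\bigcup_{t\in Q}P_t\Bigr)+h(W)\le(12s+2)\,\delta(W)\qquad(Q\subseteq[N]).\tag{3.7}$$

(Proof) For $W'\subseteq W$ let $M(W')$ be the least minimizer of $f$ on $2^{W'}$, and put $M=M(W)$. Since $W$ has a negative subset, $M\ne\emptyset$. Deleting an element of $M$ destroys every minimizer, so $\delta(W)>0$.

If $W'\subseteq W''$, submodularity gives $f(M(W')\cap M(W''))\le f(M(W'))$, and hence $M(W')\subseteq M(W'')$. As $M(M(W'))=M(W')$, it follows that

$$u\notin M(W')\ \Longrightarrow\ M(W')\subseteq M(W\setminus\{u\}).$$

Therefore the sets $U_v=M\setminus M(W\setminus\{v\})$ $(v\in M)$ form a transitive family, and each $M\setminus M(W')$ is a lower set.

Call a class *nonzero* if its label is nonzero. Let $B$ contain one element of each class that is maximal among the nonzero classes. The lower set $M\setminus M(W\setminus B)$ contains $B$, and so it contains all the nonzero classes. Thus $\gamma(M(W\setminus B))=0$, and (3.1) shows that $W\setminus B$ has no negative subset. Hence $|B|\ge N$. Let $Z_1,\dots,Z_N$ be distinct classes that meet $B$.

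Choose a minimal lower set $J$ such that $r+\gamma(M\setminus J)\notin F$ and $Z_1,\dots,Z_N$ are maximal classes of $J$. The lower set generated by all the nonzero classes has these two properties, so $J$ exists. If $J$ had $N$ further maximal classes, Lemma 3.1(ii) would allow us to remove some of them. Hence its maximal classes are $Z_1,\dots,Z_p$ with $p\le2N-1=6s+1$. Write $U_t$ for the set $U_v$ with $v\in Z_t$, so that $J=U_1\cup\dots\cup U_p$, and put $C=M\setminus J$.

Let $K$ consist of the elements lying in at least two of the $U_t$. The sets $R_t=U_t\setminus K$ are pairwise disjoint unions of classes, and $Z_t\subseteq R_t$. For $t\le N$ define $U'_t\subseteq U_t$ as follows. If $\gamma(R_t)\ne0$, let $U'_t=\emptyset$. Otherwise let $Z$ be minimal among the nonzero classes in $R_t$, and let $U'_t=U_u$ with $u\in Z$. In this second case $\gamma(R_t\cap U'_t)=\gamma(Z)\ne0$. In both cases $P_t=R_t\setminus U'_t$ has a nonzero label.

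It remains to prove (3.7). The function $g(X)=f(M\setminus X)+h(W)$ on $2^M$ is nonnegative and submodular, hence subadditive. Also $g(\emptyset)=0$ and $g(U_v)\le\delta(W)$. With $J_t=U_1\cup\dots\cup U_t$ we have $K=\bigcup_t(J_{t-1}\cap U_t)$, so

$$g(K)\le\sum_{t=1}^p\bigl(g(J_{t-1})+g(U_t)-g(J_t)\bigr)\le p\,\delta(W).$$

The left-hand side of (3.7) is the value of $g$ on

$$J\setminus\bigcup_{t\in Q}P_t=K\cup\bigcup_{t\in Q}U'_t\cup\bigcup_{t\le p,\ t\notin Q}U_t.$$

By subadditivity it is at most $2p\,\delta(W)$. □

A set that already contains part of $P_t$ may keep its label when we add the rest of $P_t$. The next lemma supplies other enlargements that do change the label. The first half of its proof is related to the treatment of parity families by two-terminal minimizers in [5].

**Lemma 3.3**: *Let $P$ be a nonempty finite set, $\varphi:2^P\to\mathbf R$ a submodular function, $\gamma:P\to\Gamma$ and $i\ge1$. There is a set $B\subseteq P$ with $|B|\le i$ such that, for every $X\subseteq P\setminus B$, the subgroup $H(X)$ generated by*

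$$\{\gamma(Y\setminus X)\mid Y\subseteq P,\ \text{and }Y=P\text{ or }\varphi(Y)\le\varphi(X)\}\tag{3.8}$$

*contains $\gamma(P)$ or has length at least $i$.*

(Proof) For real $\theta$, let $\Pi_\theta$ be the partition of $P$ in which two elements lie in the same part if and only if no set $Y$ with $\varphi(Y)\le\theta$ contains exactly one of them. We first show that

$$\gamma(Z\setminus X)\in H(X)\qquad(X\subseteq P,\ Z\in\Pi_{\varphi(X)}).\tag{3.9}$$

Put $\theta=\varphi(X)$. Define $\beta:P\to\Gamma/H(X)$ to be zero on $X$ and the image of $\gamma$ elsewhere. Then $\beta(P)=0$, and $\beta(Y)=0$ whenever $\varphi(Y)\le\theta$.

Fix $z\in P$, and let $O_z$ be the union of the sets $Y$ with $z\notin Y$ and $\varphi(Y)\le\theta$. For $u\in O_z$ let $Y_u$ be the least minimizer of $\varphi$ among the sets containing $u$ but not $z$. Then $\varphi(Y_u)\le\theta$ and $Y_u\subseteq O_z$. If $u'\in Y_u$, then $\varphi(Y_u\cup Y_{u'})\ge\varphi(Y_u)$. This gives $\varphi(Y_u\cap Y_{u'})\le\varphi(Y_{u'})$, and so $Y_{u'}\subseteq Y_u$. The family $(Y_u)$ is thus transitive, and (3.5) yields $\beta(O_z)=0$.

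Consequently $\beta(P\setminus O_z)=0$ for every $z$. Now $u\in P\setminus O_z$ means that every set $Y\ni u$ with $\varphi(Y)\le\theta$ contains $z$. Hence $(P\setminus O_z)_{z\in P}$ is a transitive family whose classes are the parts of $\Pi_\theta$. A second use of (3.5) proves (3.9).

The set $X$ is a union of parts of $\Pi_{\varphi(X)}$. If it avoids $B$, it avoids every part meeting $B$. By (3.9), it is therefore enough to choose $B$ with the following property:

$(*)$ For every $\theta$, the labels of the parts of $\Pi_\theta$ that meet $B$ generate a subgroup that contains $\gamma(P)$ or has length at least $i$.

We may assume that $\Gamma$ is finite. Indeed, the group generated by the labels is finitely generated. It has a homomorphism to a finite abelian group that is injective on the finite set consisting of $\gamma(P)$ and the torsion elements. Suppose that $(*)$ holds for the images of the labels. Then it holds for the labels themselves, because a subgroup occurring in $(*)$ is either infinite or consists of torsion elements.

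The partitions $\Pi_\theta$ become finer as $\theta$ grows. Extend them to a chain from $\{P\}$ to the partition into singletons, in which each step splits one part into two. For $a\in\Gamma$ and a prime $p$, let $a_p$ be the $p$-primary component of $a$, which is a multiple of $a$.

Along the chain we maintain a list of *marks* $(Z,p)$, where $Z$ is a part and $p$ is a prime. Let $\nu$ be the number of marks, and let $H$ be generated by the corresponding elements $\gamma(Z)_p$. We keep the conditions

$$\nu\le i,\qquad\lambda(H)\ge\nu,\qquad\gamma(P)\in H\ \text{ or }\ \nu=i.\tag{3.10}$$

Start with the marks $(P,p)$ for the primes dividing the order of $\gamma(P)$, retaining only $i$ of them if there are more.

When $Z$ splits into $Z'$ and $Z''$, treat its marks $(Z,p)$ in turn. Let $H_0$ be generated by the other marks. Put $y'=\gamma(Z')_p$ and $y''=\gamma(Z'')_p$, named so that the order of $y'$ in $\Gamma/H_0$ is at least that of $y''$. Both orders are powers of $p$, so the order of $y'+y''$ in $\Gamma/H_0$ divides that of $y'$. Hence $|H|$ divides $|H_0+\langle y'\rangle|$.

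If $\nu=i$ or $y'\in H$, replace the mark by $(Z',p)$. The length of $H$ does not decrease, and if $y'\in H$ then $H$ is unchanged. Otherwise replace the mark by both $(Z',p)$ and $(Z'',p)$. Then $\nu$ increases by one and $H$ becomes strictly larger. In each case (3.10) is preserved.

At the end the marked parts are singletons. Let $B$ be their union. Every part marked at any stage meets $B$, so (3.10) implies $(*)$. □

**Theorem 3.4**: *If $(i_1,\dots,i_q)$ controls $F$ and $s=\sum_j i_j^2$, then*

$$d(\Gamma,F)\le47s+\sup_{L\ne0}d(\Gamma/L,F_L).\tag{3.11}$$

(Proof) Consider a system. If $\tau(E)<N$, there is nothing to prove. Otherwise choose, among the sets $W$ with $\tau(W)\ge N$, one that minimizes $\delta(W)$. Put $\delta=\delta(W)>0$ and $\Lambda=(12s+2)\delta$.

Take $C,P_1,\dots,P_N$ from Lemma 3.2, and apply Lemma 3.1(i) to $a_t=\gamma(P_t)$. We call the sets $P_t$ *petals*. The petals indexed by $I_{j,c}$ form a *block*, and the three blocks with the same $j$ form *unit* $j$.

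We first enlarge $C$ so that the petals become cheap to add. Let $C_0=C$. For $j=1,\dots,q$, choose a petal $P$ of unit $j$ maximizing $f(C_{j-1}\cup P)-f(C_{j-1})$, and let $\varepsilon_j$ be the positive part of this maximum. Put $C_j=C_{j-1}\cup P$ if $\varepsilon_j>0$, and $C_j=C_{j-1}$ otherwise. In either case discard the block containing $P$. From now on we consider only the petals in the two remaining blocks of each unit.

Put $D=C_q$. Since $\gamma(D)-\gamma(C)\in L$, Lemma 3.2 gives

$$f(D)+h(W)\le\Lambda,\qquad r+\gamma(D)+L\not\subseteq F.\tag{3.12}$$

For $Y\subseteq E\setminus D$ let $\varphi(Y)=f(D\cup Y)-f(D)$. For a petal $P$ let $\mu_P=-\min_{Y\subseteq P}\varphi(Y)\ge0$, with the minimum attained at $Y_P$. By submodularity, $\varphi(P)\le\varepsilon_j$ for each petal $P$ of unit $j$. Moreover, by (3.12),

$$\sum_j\varepsilon_j=f(D)-f(C)\le\Lambda,\qquad\sum_P\mu_P\le-\varphi\Bigl(\bigcup_PY_P\Bigr)\le\Lambda.\tag{3.13}$$

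Apply Lemma 3.3 to each petal of unit $j$, with the restriction of $\varphi$ and with $i=i_j$. Let $B_0$ be the union, over all units, of the sets obtained. Then $|B_0|\le2s$. We claim that

$$S\subseteq E\setminus B_0,\quad f(S)<-3\Lambda\ \Longrightarrow\ r+\gamma(S\cup D)+L\subseteq F.\tag{3.14}$$

Fix such a set $S$. In unit $j$, let $P^*$ be a petal maximizing $\varphi(S\cap P^*)$, and let $\mathcal B$ be the remaining block that does not contain $P^*$. The *moves* of unit $j$ are the sets

$$\emptyset,\qquad P^*,\qquad P\ \ (P\in\mathcal B),\qquad P^*\cup Y\ \ \bigl(Y\subseteq P\in\mathcal B,\ \varphi(Y)\le\varphi(S\cap P)\bigr).$$

Let $\Delta_j$ be the set of labels $\gamma(X\setminus S)$ of the moves $X$. For each $P\in\mathcal B$, the subgroup generated by $\Delta_j$ contains the subgroup $H(S\cap P)$ of Lemma 3.3. So it either has length at least $i_j$ or contains $\gamma(P)$ for every $P\in\mathcal B$. In both cases it is $(L,i_j)$-large.

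We next bound the cost of a move. If $R\supseteq D$ satisfies $R\cap P=S\cap P$ for a petal $P$, then submodularity gives

$$f(R\cup Y)-f(R)\le\varphi(Y)-\varphi(Y\cap S)\qquad(Y\subseteq P).\tag{3.15}$$

Adding a whole petal $P$ of unit $j$ therefore costs at most $\varepsilon_j+\mu_P$. For a move $P^*\cup Y$ with $Y\subseteq P$, two uses of (3.15) bound the cost by

$$\bigl(\varepsilon_j-\varphi(S\cap P^*)\bigr)+\bigl(\varphi(Y)+\mu_P\bigr)\le\varepsilon_j+\mu_P,$$

because $\varphi(Y)\le\varphi(S\cap P)\le\varphi(S\cap P^*)$. Also, by (3.12),

$$f(S\cup D)\le f(S)+f(D)-f(S\cap D)\le f(S)+\Lambda.$$

Now add to $S\cup D$ one move from each unit in turn. The petals are disjoint, so (3.15) applies at every step. By (3.13), the resulting set has value at most $f(S)+3\Lambda<0$. Hence (3.1) gives

$$r+\gamma(S\cup D)+\Delta_1+\cdots+\Delta_q\subseteq F,$$

and (3.2) proves (3.14).

On $E\setminus B_0$ define the submodular function $f'(S)=f(S)+3\Lambda\min\{|S|,1\}$. Let $\gamma'$ be zero on $D$ and the image of $\gamma$ in $\Gamma/L$ elsewhere, and put $r'=r+\gamma(D)+L$. By (3.12) and (3.14), this is a system for $(\Gamma/L,F_L)$. It has a transversal $B_1$ with $|B_1|\le d(\Gamma/L,F_L)$. The set $W'=E\setminus(B_0\cup B_1)$ then satisfies

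$$h(W')\le3\Lambda=(36s+6)\delta.$$

As long as $\tau(W')\ge N$, the choice of $W$ gives $\delta(W')\ge\delta$. We can then delete an element from $W'$ and decrease $h(W')$ by at least $\delta$. Since $h\ge0$, this happens at most $36s+6$ times. Afterwards at most $N-1=3s$ elements meet all the remaining negative sets. Together with $B_0$ and $B_1$, the elements chosen form a transversal of size at most $|B_1|+41s+6\le|B_1|+47s$. □

It remains to find controlling sequences. The stabilizer count in (b) below is a standard argument of additive combinatorics. So is the growth argument in (c); compare the work on additive bases in [1].

**Theorem 3.5**: *In each of the cases* (a), (b), (c) *of Theorem 2.2 we have $d(\Gamma,F)\le d$.*

(Proof) (a) Take $q$ terms equal to $1$. An $(L,1)$-large subgroup is nonzero, so each $\Delta_j$ in (3.2) has a nonzero element. The premise of (3.2) never holds, and the sequence controls $F$. A coset of a nonzero subgroup contains cubes of every dimension, so $F_L=\emptyset$ for all $L\ne0$. Theorem 3.4 gives $d(\Gamma,F)\le47q$.

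(b) We use induction on $k$, the case $k=0$ being clear. For each $i\ge1$ take $\lfloor k/2^{i-1}\rfloor$ terms equal to $i$. Then $s\le k\sum_i i^2/2^{i-1}=12k$.

Suppose that the premise of (3.2) holds. Put $\Sigma=\Delta_1+\cdots+\Delta_q$ and $H=\{a\mid\Sigma+a=\Sigma\}$. Then $|\Sigma|\le k$, and $\Sigma$ is a union of cosets of $H$, including $H$ itself.

Start from $H$ and add, one at a time, the sets $\Delta_j$ not contained in $H$. Each addition enlarges the sum by at least one coset. Otherwise the current sum would be invariant under $\Delta_j$, and so would $\Sigma$, which has it as a summand. Hence fewer than $|\Sigma|/|H|$ of the $\Delta_j$ are not contained in $H$.

For $i=\lambda(H)+1$ we have $|\Sigma|/|H|\le\lfloor k/2^{i-1}\rfloor$. Thus some $\Delta_j$ with $i_j=i$ lies in $H$. It generates an $(L,i)$-large subgroup of length less than $i$, so $L\subseteq H\subseteq\Sigma$. This proves (3.2). Since $|F_L|\le k/2$ for $L\ne0$, Theorem 3.4 gives

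$$d(\Gamma,F)\le47\cdot12k+1128\cdot k/2=1128k.$$

(c) We use induction on $\ell$. For the zero group, $d(\Gamma,F)=0$. Otherwise put $b=4e\ell^2$ and take $q=b\ell+1$ terms equal to $\ell$, so that $s\le5e\ell^5$. Since $\lambda(\Gamma)\le\ell$, every $(L,\ell)$-large subgroup contains $L$.

Given sets $\Delta_j$ as in (3.2), choose a subgroup $H$ maximizing

$$|\{j\mid\Delta_j\subseteq H\}|-b\,\lambda(H).$$

This quantity is positive for $\Gamma$. Hence $H$ contains some $\Delta_j$, and therefore $L\subseteq H$. By maximality, each proper subgroup of $H$ fails to contain at least $b$ of the sets $\Delta_j\subseteq H$. So these sets still generate $H$ after fewer than $b$ of them have been used.

Let $X\subseteq H$ with $0<|X|\le|H|/2$. By averaging, some $a\in H$ has $|(X+a)\setminus X|\ge|X|/2$. The unused sets contain at most $\ell$ elements that generate $H$, and $a$ is a sum of at most $e\ell$ of these, with repetitions. The function $a\mapsto|(X+a)\setminus X|$ is subadditive. Hence some unused $\Delta_j\subseteq H$ satisfies

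$$|X+\Delta_j|\ge\Bigl(1+\frac1{2e\ell}\Bigr)|X|.$$

Starting from $\{0\}$, we thus obtain a sum $X$ of at most $2e\ell^2$ sets with $|X|>|H|/2$. Repeating this with other sets gives a second such sum $X'$. At most $b$ sets are used in all, and $X+X'=H$. Therefore $L\subseteq H\subseteq\Delta_1+\cdots+\Delta_q$, which proves (3.2).

A quotient by a nonzero subgroup has exponent at most $e$ and order at most $2^{\ell-1}$. Theorem 3.4 now gives

$$d(\Gamma,F)\le235e\ell^5+235e(\ell-1)^6\le235e\ell^6.\qquad\square$$

## 4. Minimizing Bisubmodular Functions with Forbidden Labels

For signed sets $x$ and $y$, let $x\sqcup y$ be the coordinatewise sign of $x+y$. Let $x\sqcap y$ agree with $x$ where $x$ and $y$ agree, and be zero elsewhere. Suppose that $\mathcal K\subseteq\{0,\pm1\}^V$ is closed under both operations. A function $f:\mathcal K\to\mathbf R$ is *bisubmodular* if

$$f(x)+f(y)\ge f(x\sqcup y)+f(x\sqcap y)\qquad(x,y\in\mathcal K).\tag{4.1}$$

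Its minimizers are closed under $\sqcap$, so there is a $\preceq$-least one. This remains true when some coordinates are fixed. With $\gamma$ as in (2.1), consider

$$(P')\qquad\text{Minimize }f(x)\quad\text{subject to}\quad x\in\mathcal K,\ \ \gamma(x)\notin F.\tag{4.2}$$

As in [5] and [10], we treat separately the points below and the points above an optimal solution. For signed sets the latter do not form a lattice, so an additional step is needed.

**Theorem 4.1**: *Let $f$ be bisubmodular on $\mathcal K$, let $d(\Gamma,F)\le d$, and let $x^*$ be an optimal solution of $(P')$ whose support has the smallest size. Then there is a set $T\subseteq V$ with $|T|\le2d$ such that $x^*$ is the $\preceq$-least minimizer of $f$ among all members of $\mathcal K$ that agree with $x^*$ on $T$.*

(Proof) We first note that the bound $d(\Gamma,F)$ also applies to a system whose submodular function $g$ is defined only on a *ring family* $\mathcal D\ni\emptyset$, that is, a family closed under union and intersection. We use a standard extension (cf. [13]). Take the largest member of $\mathcal D$ as the ground set, let $\bar S$ be the least member containing $S$, and put

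$$\tilde g(S)=g(\bar S)+c\,|\bar S\setminus S|,\qquad c=\max g-\min g.$$

The function $g(S)+c|S|$ is nondecreasing and submodular on $\mathcal D$. Also $\overline{S\cup S'}=\bar S\cup\overline{S'}$ and $\overline{S\cap S'}\subseteq\bar S\cap\overline{S'}$. Hence $\tilde g$ is submodular. It agrees with $g$ on $\mathcal D$ and is nonnegative elsewhere, so it has the same negative sets.

Let $f_\varepsilon(x)=f(x)+\varepsilon\sum_v|x(v)|$, where $\varepsilon>0$ and $\varepsilon n$ is smaller than every positive difference of values of $f$. This function is bisubmodular, and $x^*$ is optimal for $(P')$ with objective $f_\varepsilon$. Thus

$$y\in\mathcal K,\quad f_\varepsilon(y)<f_\varepsilon(x^*)\ \Longrightarrow\ \gamma(y)\in F.\tag{4.3}$$

Represent each $y\in\mathcal K$ with $y\preceq x^*$ by the set of coordinates where it differs from $x^*$. These sets form a ring family on which $f_\varepsilon(y)-f_\varepsilon(x^*)$ is submodular and $\gamma(y)-\gamma(x^*)$ is additive. By (4.3) we obtain a system with $r=\gamma(x^*)$. Hence there is a set $T_1$ with $|T_1|\le d$ such that, for $y\in\mathcal K$,

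$$y\preceq x^*,\quad y|_{T_1}=x^*|_{T_1}\ \Longrightarrow\ f_\varepsilon(y)\ge f_\varepsilon(x^*).\tag{4.4}$$

Next let $z$ minimize $f_\varepsilon$ over $\{y\in\mathcal K\mid y\succeq x^*\}$, a family closed under $\sqcup$ and $\sqcap$. The members of $\mathcal K$ between $x^*$ and $z$ give a system in the same way. Let $T_2$ be a transversal of it with $|T_2|\le d$. Suppose that $y\in\mathcal K$, that $y\succeq x^*$, and that $y$ agrees with $x^*$ on $T_2$. Then $y\sqcap z$ lies between $x^*$ and $z$ and agrees with $x^*$ on $T_2$. Therefore

$$f_\varepsilon(y)\ge f_\varepsilon(y\sqcap z)+f_\varepsilon(y\sqcup z)-f_\varepsilon(z)\ge f_\varepsilon(y\sqcap z)\ge f_\varepsilon(x^*).\tag{4.5}$$

Finally, let $y\in\mathcal K$ agree with $x^*$ on $T=T_1\cup T_2$, and put $y'=x^*\sqcup y$. Two uses of (4.1) give

$$2f_\varepsilon(x^*)+f_\varepsilon(y)\ge f_\varepsilon(x^*\sqcap y)+f_\varepsilon(x^*\sqcap y')+f_\varepsilon(x^*\sqcup y').$$

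All three points on the right agree with $x^*$ on $T$. The first two are $\preceq x^*$ and the third is $\succeq x^*$. By (4.4) and (4.5), we obtain $f_\varepsilon(y)\ge f_\varepsilon(x^*)$.

By the choice of $\varepsilon$, the point $x^*$ minimizes $f$ among these points $y$, and it has the smallest support among the minimizers. It is therefore the least minimizer. □

(Proof of Theorem 2.2) In the notation of Lemma 2.1, the closed sets $J(x)\cap J(y)$ and $J(x)\cup J(y)$ give the signed sets $x\sqcap y$ and $x\sqcup y$. Hence $\mathcal I(\mathcal P)$ is closed under both operations and $w$ is bisubmodular on it, as noted in [2].

If $(P)$ is feasible, Theorems 3.5 and 4.1 show that an optimal solution is among the ideals computed by the algorithm. The algorithm returns only feasible ideals, so its answer is correct. There are at most $(3n+1)^{2d}$ pairs $(T,\xi)$ with $|T|\le2d$, and each requires one minimum cut. □

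The same enumeration solves $(P')$ in each of the cases (a), (b) and (c). A least minimizer can be found by $n+1$ minimizations: compute any minimizer, and set to zero each coordinate that can be fixed at zero without raising the minimum. Thus $(P')$ reduces to at most $(n+1)(3n+1)^{2d}$ bisubmodular minimizations with some coordinates fixed and no label constraint. For $\mathcal K=\{0,\pm1\}^V$ and $f$ given by a value oracle, each of these takes strongly polynomial time [7].
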